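# The Price of Learning Colored Markov Random Fields for Estimation over Network Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Colored Markov Random Field (CMRF) describes Gaussian noise on the edges of a simplicial complex through interactions generated by vertices and triangles. Marinucci et al. showed numerically that sensors which know this noise model estimate a common parameter more accurately. They left open the design of schemes that learn it from the same measurements. We prove limits for all such schemes, in terms of the worst-case ratio between their error after $m$ snapshots and the informed error. On the complete complex with $n$ vertices, this ratio is infinite up to $m=n+O(1)$, and it converges to $\alpha/(\alpha-1)$ when $m/n\to\alpha>1$. Complete multipartite complexes with parts of size $n$ exhibit a dichotomy. With three parts, the ratio tends to one as soon as $m/\log n\to\infty$. With four or more parts, it diverges whenever $m=o(n)$. Hence, networks with the same order of vertices, edges and triangles can require exponentially different amounts of data.

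## I. Introduction

Measurements in water, power and communication networks are often taken on links, and their errors are correlated through the network. Topological signal processing treats such data as edge signals over a simplicial complex [1]. In this framework, Marinucci et al. [2] introduced CMRFs to represent the independence structure of the simplicial Gaussian model [3]. Extending the diffusion strategies of [4], they also proposed a distributed estimator that weights edge measurements by the noise precision matrix. Their case study supplies this matrix to the sensors. Learning it jointly with the parameter of interest is posed as future work.

Several lines of research bear on this problem. The works in [3], [5], [6] infer noise parameters, covariances or topology from simplicial signals. Regression with an estimated noise covariance goes back to [7]. For an unstructured covariance, [8] computes the loss of the plug-in filter, which needs at least as many snapshots as sensors. Authors in [9] recover the informed performance with the graphical lasso. They assume incoherence and good conditioning, and their sample size is at least quadratic in the degree of the graphical model. Minimax rates for learning the noise distribution itself are given in [10], when every link has a free parameter. Finally, [11], [12] show that attractive Gaussian models can be learned from logarithmically many samples, and [12] contrasts this with unrestricted covariances.

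However, these results do not tell what data-driven estimation over a CMRF can achieve. A lower bound for learning the noise need not limit the estimation of a different parameter. Moreover, a CMRF has no free diagonal, and each of its non-negative weights controls a whole group of links, so hard instances for general graphical models do not transfer. We construct hard instances inside the CMRF family, and we complement them with estimators that need no assumption on conditioning. This gives the exact asymptotic price of learning on complete complexes. It also gives an exponential gap between tripartite and four-partite complexes, although both have $\Theta(n^2)$ sensors and $\Theta(n^3)$ unknown weights. We are not aware of earlier lower bounds for this estimation problem.

## II. Background

**Simplicial Complexes.** Let $\mathcal X$ be an oriented 2-dimensional simplicial complex with $V$ vertices and $E$ edges. Its vertex-edge and edge-triangle incidence matrices satisfy $B_1B_2=0$. For an edge signal $x$, the entries of $B_2^\top x$ are the curls $\operatorname{curl}(a,b,c)=x_{ab}+x_{bc}+x_{ca}$. We write $1_e$ for the indicator of edge $e$, and $\tau$ for the largest number of triangles containing one edge.

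The complexes $\mathcal K_n$ and $\mathcal K_{r\times n}$ are obtained by filling all triangles of the complete graph on $n$ vertices and of the complete $r$-partite graph with parts of size $n$, respectively. For $r\ge3$ both have trivial first homology, as assumed in [2].

**Colored Markov Random Fields.** We call a precision matrix *admissible* if
$$
\Omega=kI-B_1^\top\operatorname{diag}(d_{\mathcal V})B_1-B_2\operatorname{diag}(d_{\mathcal T})B_2^\top\succ0, \tag{1}
$$
with $k>0$ and $d_{\mathcal V},d_{\mathcal T}\ge0$. The associated CMRF is the graph on the edge set whose lower and upper links are the off-diagonal supports of the two structured terms [2]. We set $\Sigma=\Omega^{-1}$, and we write $\|W\|_A^2=\operatorname{tr}(W^\top AW)$ for a vector or matrix $W$.

**Price of Learning.** As in [2], the sensors observe regressors $U[t]\in\mathbb R^{E\times M}$ and measurements
$$
y[t]=U[t]\theta_0+x[t],\qquad t=1,\dots,m. \tag{2}
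$$
The regressors have i.i.d. $N(0,1)$ entries, which is the simulated setting of [2] up to scale. The noise vectors $x[t]\sim N(0,\Sigma)$ are independent of each other and of the regressors. The dimension $M$ is fixed in all limits.

If $\Omega$ is known, generalized least squares is minimax, with mean squared deviation (MSD) $\mathbb E\operatorname{tr}(\sum_tU[t]^\top\Omega U[t])^{-1}$. By convexity and (G3) below, this is at least $M/(m\operatorname{tr}\Omega)$, and at most $M/((m-M-1)\operatorname{tr}\Omega)$ for $m>M+1$. We therefore define the *price of learning* as
$$
\rho_m(\mathcal X)=\inf_{\hat\theta}\ \sup_{\theta_0,\,\Omega}\ \frac{m\operatorname{tr}\Omega}{M}\,\mathbb E\|\hat\theta-\theta_0\|^2\ \ge 1. \tag{3}
$$
The supremum is over $\theta_0\in\mathbb R^M$ and admissible $\Omega$. The estimator knows $\mathcal X$ and sees all the data, so lower bounds on $\rho_m$ apply to every distributed protocol.

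**Gaussian Matrices.** Let $G$ be a standard Gaussian $d\times\ell$ matrix and $S=GG^\top$. We set $\operatorname{tr}S^{-1}=\infty$ for singular $S$, and use the following facts.

- **(G1)** [13] The event $\|G\|>\sqrt\ell+\sqrt d+t$ has probability at most $e^{-t^2/2}$. For $d\le\ell$, so does the event $s_{\min}(G)<\sqrt\ell-\sqrt d-t$.
- **(G2)** [14, Prop. A.3] If $2\le d\le\ell$ and $\nu=\ell-d+1$, then $\mathbb P(s_{\min}(G)\le t\sqrt\ell)\le(e\ell t/\nu)^\nu$.
- **(G3)** [15] If $\ell>d+1$, then $\mathbb ES^{-1}=I/(\ell-d-1)$; otherwise $\mathbb E\operatorname{tr}S^{-1}=\infty$. For $\ell\ge d$ and fixed $v\ne0$, $\|v\|^2/(v^\top S^{-1}v)\sim\chi^2_{\ell-d+1}$. For $\ell>d+3$,
$$\mathbb ES^{-2}=\frac{\ell-1}{(\ell-d)(\ell-d-1)(\ell-d-3)}\,I.$$

## III. Lower Bounds for Colored Markov Random Fields

When $\Omega$ is nearly singular, the noise contains a few very strong modes. A small change of the weights rotates these modes, and the resulting change in the measurements can imitate a change of $\theta_0$. To make this precise, we start with a definition. It is modeled on the positive semidefinite stresses that govern the existence of maximum likelihood estimates [16].

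**Critical Pairs.** Let $\Omega_0\succeq0$ be singular and non-zero, and let the columns of $Q\in\mathbb R^{E\times p}$ be a basis of its kernel. Let $\mathcal D$ be a linear space of symmetric matrices. The pair $(\Omega_0,\mathcal D)$ is *critical* if:

- (a) $\Omega_0+\Delta$ is admissible whenever $\Delta\in\mathcal D$ is small enough and $\Omega_0+\Delta\succ0$;
- (b) $\Delta\mapsto Q^\top\Delta Q$ maps $\mathcal D$ onto the symmetric $p\times p$ matrices.

We denote by $\mathcal D_0$ the kernel of the map in (b), and we set
$$\mathcal H=\{H\in\mathbb R^{E\times p}:\ \Omega_0H=\Delta Q\text{ for some }\Delta\in\mathcal D_0\}.$$

**Lemma 1.** *Let $(\Omega_0,\mathcal D)$ be critical. Let $Z=[z[1],\dots,z[m]]$ be a standard Gaussian $p\times m$ matrix, independent of the regressors. Define the random symmetric $M\times M$ matrix $J$ by*
$$
\theta^\top J\theta=\min_{H\in\mathcal H}\sum_{t=1}^m\|U[t]\theta-Hz[t]\|_{\Omega_0}^2. \tag{4}
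$$
*Then $\rho_m(\mathcal X)\ge (m\operatorname{tr}\Omega_0/M)\,\mathbb E\operatorname{tr}J^{-1}$.*

*Proof.* Let the columns of $R$ be an orthonormal basis of the range of $\Omega_0$, and write edge signals as $R\xi+Qw$. In these coordinates, $\Omega_0+\Delta$ has blocks $A=R^\top(\Omega_0+\Delta)R$, $C=R^\top\Delta Q$ and $Q^\top\Delta Q$. The Schur complement
$$S(\Delta)=Q^\top\Delta Q-C^\top A^{-1}C$$
is smooth near zero and vanishes at zero. Its derivative there is the surjective map in (b).

Fix a ball in $\mathcal D_0$. For $h$ in this ball and small $\varepsilon>0$, the implicit function theorem gives $\Delta=\varepsilon h+O(\varepsilon^2)\in\mathcal D$ with $S(\Delta)=\varepsilon^2I$. The matrix $\Omega_{\varepsilon,h}=\Omega_0+\Delta$ is positive definite, hence admissible. Under this precision, the noise coordinates satisfy
$$z:=\varepsilon w\sim N(0,I),\qquad \xi\mid z\sim N(-\varepsilon^{-1}A^{-1}Cz,\ A^{-1}).$$

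Multiply the $w$-coordinates of the measurements by $\varepsilon$. Given the regressors, the rescaled data are Gaussian. As $\varepsilon\to0$, their mean converges and their covariance has a non-singular limit. Thus their law converges in total variation to that of the experiment in which one observes $U[t]$, $z[t]$ and
$$
R^\top\big(U[t]\theta_0-H_hz[t]\big)+N(0,A_0^{-1}). \tag{5}
$$
Here $A_0=R^\top\Omega_0R$ and $H_h=RA_0^{-1}R^\top hQ$. Since $Q^\top hQ=0$, we have $\Omega_0H_h=hQ$. So the $H_h$ exhaust $\mathcal H$ up to columns in $\ker\Omega_0$, which do not affect (4).

Given the regressors and $Z$, (5) is a Gaussian linear model in $(\theta_0,h)$. Under the prior $N(0,\beta I)$ on this pair, the posterior of $\theta_0$ is Gaussian, with a precision $J_\beta$ that decreases to $J$ as $\beta\to\infty$. By Anderson's lemma [17], the posterior mean is optimal for the loss $\min(\|\cdot\|^2,L)$. The Bayes risk is therefore $\mathbb E\min(\|J_\beta^{-1/2}g\|^2,L)$, with $g$ an independent standard Gaussian vector.

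Now integrate the truncated risk of any estimator in the original experiment over the prior restricted to a ball $\mathcal B$, and let $\varepsilon\to0$. The loss is bounded, and $\operatorname{tr}\Omega_{\varepsilon,h}\to\operatorname{tr}\Omega_0$ uniformly on $\mathcal B$. Hence
$$\frac{M\rho_m}{m\operatorname{tr}\Omega_0}\ge\mathbb E\min(\|J_\beta^{-1/2}g\|^2,L)-L\,\mathbb P\big((\theta_0,h)\notin\mathcal B\big).$$
Let the radius of $\mathcal B$, then $L$, then $\beta$ tend to infinity. ∎

We can now give the lower bounds.

**Theorem 1.** *For every $m,M\ge1$, the following hold:*

1) *Let $n\ge4$. If $m\le n+M-2$, then $\rho_m(\mathcal K_n)=\infty$. Otherwise,*
$$\rho_m(\mathcal K_n)\ge\frac{m}{m-n-M+2}.$$

2) *For every $r\ge4$ and $n\ge1$,*
$$\rho_m(\mathcal K_{r\times n})\ge\frac{n}{24\max(m,\sqrt n)}.$$

*Proof.* 1) On $\mathcal K_n$ we have $B_1^\top B_1+B_2B_2^\top=nI$. For real vectors $f,f'$ and a scalar $c$, this gives
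$$
\begin{aligned}
&B_1^\top\operatorname{diag}(f)B_1+B_2\operatorname{diag}(f')B_2^\top\\
&\quad=cnI-B_1^\top\operatorname{diag}(c\mathbf 1-f)B_1-B_2\operatorname{diag}(c\mathbf 1-f')B_2^\top.
\end{aligned}
\tag{6}
$$
Taking $c$ large, every positive definite matrix of this form is admissible, whatever the signs of $f$ and $f'$.

Put $p=n-3$ and name the vertices $a,b,0,1,\dots,p$. Consider the linear functionals $\zeta_j=\operatorname{curl}(a,b,j)$ and, for $i<j$, $\xi_{ij}=\operatorname{curl}(a,i,j)$. Then $\operatorname{curl}(b,i,j)=\xi_{ij}+\zeta_i-\zeta_j$. Define
$$\eta_{ij}=\xi_{ij}+\alpha_{ij}(\zeta_i-\zeta_j),\qquad \alpha_{0j}=\tfrac12,\qquad \alpha_{ij}=2\ \text{ for } i\ge1.$$
The curls of the triangles through $a$ are linearly independent, and they all vanish exactly on gradients. Hence $(\zeta,\eta,B_1x)$ are coordinates on the edge space, with $B_1x$ ranging over the zero-sum vectors. For $\alpha=\alpha_{ij}$ we have
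$$(1-\alpha)\operatorname{curl}(a,i,j)^2+\alpha\operatorname{curl}(b,i,j)^2=\eta_{ij}^2+\alpha(1-\alpha)(\zeta_i-\zeta_j)^2.$$
Also, any symmetric matrix $\Gamma$ indexed by $0,\dots,p$ satisfies
$$\zeta^\top\Gamma\zeta=\sum_i(\Gamma\mathbf 1)_i\zeta_i^2-\sum_{i<j}\Gamma_{ij}(\zeta_i-\zeta_j)^2.$$
It follows that the quadratic form
$$\Phi_\Gamma=\zeta^\top\Gamma\zeta-4\sum_{j\ge1}\Gamma_{0j}\eta_{0j}^2+\frac12\sum_{1\le i<j}\Gamma_{ij}\eta_{ij}^2$$
is a real combination of squared curls. We identify forms with matrices, and let $\mathcal D$ be the space of all $\Phi_\Gamma$.

For $s>0$ let $g=(1,-s,\dots,-s)^\top$ and $\Omega_0=\Phi_{gg^\top}+sB_1^\top B_1$. Explicitly,
$$
\|x\|_{\Omega_0}^2=(g^\top\zeta)^2+4s\sum_{j\ge1}\eta_{0j}^2+\frac{s^2}2\sum_{1\le i<j}\eta_{ij}^2+s\|B_1x\|^2. \tag{7}
$$
The kernel is given by $g^\top\zeta=0$, $\eta=0$ and $B_1x=0$. Choose $Q$ so that $(\zeta_1,\dots,\zeta_p)(Qz)=z$. On the kernel $\Phi_\Gamma$ equals $\zeta^\top\Gamma\zeta$, so (b) holds. Property (a) follows from (6).

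Let $x_0$ be the signal with $\zeta_0=1$ and all other coordinates zero. Given $\beta\in\mathbb R^p$, put $\tilde\beta=(0,\beta)$ and $\Gamma=g\tilde\beta^\top+\tilde\beta g^\top$. For all $x$ and $z$,
$$x^\top\Phi_\Gamma Qz=(g^\top\zeta(x))\,\beta^\top z=x^\top\Omega_0x_0\beta^\top z.$$
Thus $\Phi_\Gamma\in\mathcal D_0$ and $x_0\beta^\top\in\mathcal H$. By (4) and (7), as $s\to0$,
$$\theta^\top J\theta\le\min_{\beta}\sum_t\big(g^\top\zeta(U[t]\theta)-\beta^\top z[t]\big)^2+O(s)\sum_t\|U[t]\theta\|^2.$$
The right side converges to $\theta^\top X^\top\Pi X\theta$. Here $X$ is the $m\times M$ matrix with rows $\zeta_0(U[t])$, whose entries are i.i.d. $N(0,3)$, and $\Pi$ is the orthogonal projector onto $\ker Z$. So $X^\top\Pi X/3$ is a Wishart matrix with $\max(m-p,0)$ degrees of freedom. Moreover, $\operatorname{tr}\Omega_0\to3$.

Lemma 1, Fatou's lemma and (G3) now give $\rho_m=\infty$ if $m-p\le M+1$, and $\rho_m\ge m/(m-p-M-1)$ otherwise. Substituting $p=n-3$ proves 1).

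2) Identity (6) is no longer available, so we construct non-negative weights directly. Since $\rho_m\ge1$, we may assume $\max(m,\sqrt n)\le n/24$. Let $q$ be the power of two with
$$\max(m,\sqrt n)\le q<2\max(m,\sqrt n)\le n/12,$$
and put $p=2q-1$. Let $N$ be the largest multiple of $2q$ not exceeding $n-p$. Then $N>n-4q>8q$.

*Active triangles.* Let $\mathbb L$ be the binary vector space with $2q$ elements, and let $\chi_u(l)=(-1)^{u\cdot l}$ be its characters. In each part, select $N$ *base* vertices and label them by $\mathbb L$, using each label equally often. The characters thereby become functions on base vertices. In each part $i$, select $p$ further vertices, called *apexes*, and index them by $j=(i,v)$ with $v\in\mathbb L\setminus\{0\}$.

For $j=(i,v)$, let $G_j$ be the graph on the base vertices outside part $i$ formed by the edges $ab$ of the complex with $\chi_v(a)\ne\chi_v(b)$. The triangles $(j,a,b)$ with $ab\in G_j$ are *active*. We orient them coherently with $ab$, and let $B$ collect the corresponding columns of $B_2$.

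Call an edge between base vertices *cut* if its labels differ by some $\omega\ne0$. The set $I_\omega=\{v:v\cdot\omega=1\}$ has $q$ elements, so a cut edge lies in exactly $(r-2)q$ active triangles. The number of cut edges is
$$
E_c=\binom r2N^2\Big(1-\frac1{2q}\Big)\ge E\Big(1-\frac{8q}n-\frac1{2q}\Big). \tag{8}
$$

*A multiple eigenvalue.* A signal on the active triangles is a family $c=(c_j)$ of edge signals on the graphs $G_j$. Let $\nabla_j$ be the gradient on $G_j$, and $\nabla$ the gradient on the whole base graph. Separating the apex edges from the base edges gives
$$B^\top B=\Lambda+S^\top S,\qquad \Lambda=\bigoplus_j\nabla_j\nabla_j^\top,\qquad Sc=\sum_jc_j,$$
where each $c_j$ is extended by zero.

The graph $G_j$ is regular of degree $D=(r-2)N/2$, with adjacency matrix
$$(\mathbf 1\mathbf 1^\top-I_{r-1})\otimes\tfrac12(\mathbf 1\mathbf 1^\top-\chi_v\chi_v^\top).$$
Its Laplacian has the simple eigenvalue $2D$ on $\chi_v$, and the eigenvalue $D$ on $\chi_u$ for $u\notin\{0,v\}$. All its eigenvalues other than $2D$ are at most $D+N/2\le3D/2$. This spectral gap is where $r\ge4$ is needed.

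Set $\sigma=(r-2)(1+(q-1)\mu)$, and choose $\mu\in(0,1)$ with $\mu(D+\sigma)=\sigma$. A root exists because the difference of the two sides changes sign on $[0,1]$. Put $\lambda=2D+\sigma$, so that $\lambda\mu=D\mu+\sigma$. Let $\mu_{uv}$ equal $1$ if $u=v$ and $\mu$ otherwise. For $u\ne0$ define
$$c^u_j=\mu_{uv}\nabla_j\chi_u,\qquad j=(i,v).$$
Counting the active triangles on each base edge gives $Sc^u=\sigma\nabla\chi_u$. The two relations for $\lambda$ then yield $B^\top Bc^u=\lambda c^u$. These $p$ eigenvectors are linearly independent, because the $\nabla\chi_u$ are.

We next show that $B^\top B$ has at most $p$ eigenvalues greater than or equal to $\lambda$. Since $\lambda I-\Lambda\succ0$, their number equals the number of eigenvalues of $S(\lambda I-\Lambda)^{-1}S^\top$ that are at least one. Let $g_j$ be the unit vector along $\nabla_j\chi_v$, extended by zero. The spectrum of $G_j$ and the bound $SS^\top\preceq(r-2)qI$ give
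$$
S(\lambda I-\Lambda)^{-1}S^\top\preceq\frac1\sigma\sum_jg_jg_j^\top+\frac2DSS^\top\preceq\frac1\sigma\sum_jg_jg_j^\top+\frac{4q}NI. \tag{9}
$$
Over the base edges joining two given parts, $\nabla\chi_v$ and $\nabla\chi_{v'}$ have inner product $2N^2$ if $v=v'$, and zero otherwise. Thus the Gram matrix of the $g_j$ has one $r\times r$ block for each $v$. Each block has unit diagonal and off-diagonal entries
$$\binom{r-2}2\Big/\binom{r-1}2=\frac{r-3}{r-1}.$$
So all but $p$ eigenvalues of the Gram matrix equal $2/(r-1)$. Since $\sigma\ge r-2$ and $N>8q$, all but $p$ eigenvalues of the right side of (9) are at most $1/3+1/2<1$. Hence $\lambda$ is the largest eigenvalue of $B^\top B$, and its multiplicity is exactly $p$.

*The critical pair.* Let
$$\Omega_0=I-\lambda^{-1}BB^\top,\qquad\mathcal D=\{B\operatorname{diag}(h)B^\top:\ h\text{ real}\}.$$
Then $0\preceq\Omega_0\preceq I$. Its kernel has the basis $Q_u=Bc^u/\lambda$, and $B^\top Q_u=c^u$. Property (a) holds with $k=1$ and $d_{\mathcal V}=0$, because active triangles have positive weight. There are $(r-2)qE_c$ active triangles and $\lambda>(r-2)N$, so
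$$
\operatorname{tr}\Omega_0\ge E-3qE_c/N\ge E(1-3q/n)\ge3E/4. \tag{10}
$$

To prove (b), let a symmetric matrix $F$ be orthogonal to all $Q^\top\Delta Q$. Test this on an active triangle with apex index $v\in I_\omega$ and base labels $l$ and $l+\omega$. We get
$$\sum_{u,u'\in I_\omega}F_{uu'}\,\mu_{uv}\mu_{u'v}\,\chi_{u+u'}(l)=0\qquad\text{for all }l\in\mathbb L.$$
For each $w$ with $w\cdot\omega=0$, the coefficient of $\chi_w$ must vanish. That is,
$$\mu^2\sum_{u\in I_\omega}F_{u,u+w}+\kappa_wF_{v,v+w}=0\qquad\text{for all }v\in I_\omega,$$
where $\kappa_0=1-\mu^2$ and $\kappa_w=2\mu(1-\mu)$ for $w\ne0$. Summing over $v$ shows that the sum over $u$ is zero, and hence $F_{v,v+w}=0$. Any two non-zero vectors of $\mathbb L$ lie in a common $I_\omega$. Thus $F=0$, which proves (b).

*Counting dimensions.* Let $e$ be a cut edge with label difference $\omega$, and let $u\in I_\omega$. For $\Delta=B\operatorname{diag}(h)B^\top$,
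$$(\Delta Q)_{eu}=(\nabla\chi_u)_e\sum_{j=(i,v):\ e\in G_j}\mu_{uv}\,h_{j,e}.$$
The matrix $(\mu_{uv})_{u,v\in I_\omega}=(1-\mu)I+\mu\mathbf 1\mathbf 1^\top$ is invertible, and each active triangle has exactly one base edge. So these $q$ entries can be prescribed freely, for all cut edges at once. The other entries of row $e$ are zero.

Since $q\ge m$, any $q$ rows of $Z$ span $\mathbb R^m$ almost surely. Hence the rows of $\Delta QZ$ at the cut edges can be prescribed freely as well. Restricting $\Delta$ to $\mathcal D_0$ costs at most $p(p+1)/2\le2q^2$ dimensions. The space $\mathcal N=\{HZ:H\in\mathcal H\}$ satisfies $\Omega_0\mathcal N=\{\Delta QZ:\Delta\in\mathcal D_0\}$. Its codimension in $\mathbb R^{E\times m}$ is therefore at most
$$m(E-E_c)+2q^2\le9mEq/n,$$
where we used (8), $q^2\ge n$ and $E\ge6n^2$.

Since $\Omega_0\preceq I$, the quantity $\theta^\top J\theta$ is at most the squared Euclidean distance from $[U[1]\theta,\dots,U[m]\theta]$ to $\mathcal N$. For a unit vector $\theta$, this matrix is standard Gaussian and independent of $\mathcal N$. Thus $\mathbb E\operatorname{tr}J\le9MmEq/n$. Jensen's inequality gives $\mathbb E\operatorname{tr}J^{-1}\ge M^2/\mathbb E\operatorname{tr}J$. Lemma 1 and (10) now yield $\rho_m\ge n/(12q)$, which proves 2). ∎

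Note that, in each construction, all hard instances can be taken with the same $k$ and the same link-colored graph. Disclosing the CMRF, and with it every independence statement of [2, Thm. 1], therefore does not remove the obstruction. Moreover, by (10), the informed benchmark in the second construction is within a factor $4/3$ of its value under unit white noise. The correlations cost little when their weights are known, while the loss from not knowing them diverges for $m=o(n)$.

## IV. Data-Driven Estimation over Colored Markov Random Fields

We now show that the sample sizes in Theorem 1 are the right ones, and that the condition $r\ge4$ cannot be relaxed.

**Theorem 2.** *The following hold, with limits taken along any sequence of pairs $(\mathcal X,m)$ such that $m\to\infty$ and $\log E=o(m)$:*

1) *For every $\mathcal X$ and $m\ge\tau+M+5$, the price $\rho_m(\mathcal X)$ is finite.*

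2) *If $\limsup\tau/m\le\gamma<1$, then $\limsup\rho_m(\mathcal X)\le1/(1-\gamma)$.*

3) *If the graph of each $\mathcal X$ is tripartite and $V=o(E)$, then $\rho_m(\mathcal X)\to1$.*

The usual approach starts from ordinary least squares. This fails here, because its error is unbounded relative to the informed one. We use instead a pilot estimate that is controlled at all scales of the noise.

For a deterministic $c>0$, we write $X=O_*(c)$ if every moment of $|X|/c$ is eventually bounded, and $X=o_*(c)$ if every such moment tends to zero. All asymptotic notation is uniform in $(\theta_0,\Omega)$.

**Lemma 2.** *Take $\ell$ snapshots and a finite family $\mathcal F$ of non-zero subspaces of $\mathbb R^E$ of dimension at most $p$, with $2\le p\le\ell$. There are random variables $0\le a\le b$ such that, for all $\theta$ and all non-zero $w\in\bigcup\mathcal F$,*
$$
a^2\le\frac{\sum_t\big(w^\top(y[t]-U[t]\theta)\big)^2}{\ell\,\big(\|w\|_\Sigma^2+\|\theta-\theta_0\|^2\|w\|^2\big)}\le b^2. \tag{11}
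$$
*If $\ell\ge p+M+2$, then $\mathbb E(b/a)^2$ is bounded uniformly in $(\theta_0,\Omega)$. If $\ell\to\infty$, $\limsup p/\ell<1$ and $\log|\mathcal F|=o(\ell)$, then $b$ and $1/a$ are $O_*(1)$.*

*Proof.* Fix $F\in\mathcal F$ of dimension $d$. Choose an orthonormal basis $f_1,\dots,f_d$ of $F$ that is also $\Sigma$-orthogonal. Collect the sequences $f_i^\top x[t]/\|f_i\|_\Sigma$ and $(f_i^\top U[t])_j$ as the rows $g_{i0}$ and $g_{ij}$ of a matrix $\mathbf G_F$. This is a standard Gaussian $(M+1)d\times\ell$ matrix.

Write $\theta_0-\theta=su$ with $s\ge0$ and $\|u\|=1$. After division by its standard deviation, the residual along $f_i$ is the row
$$\cos\phi_i\,g_{i0}+\sin\phi_i\sum_{j=1}^Mu_jg_{ij},\qquad\phi_i=\arctan(s/\|f_i\|_\Sigma).$$
These rows form a matrix $T\mathbf G_F$, where $T=T(s,u)$ has orthonormal rows with disjoint supports. Thus (11) holds with
$$a=\min_F\inf_{s,u}s_{\min}(T\mathbf G_F)/\sqrt\ell,\qquad b=\max_F\|\mathbf G_F\|/\sqrt\ell.$$

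We have $\|T-T'\|\le\max_i|\phi_i-\phi_i'|+\|u-u'\|$. All the angles increase with $s$, and their sum stays below $p\pi/2$. Hence, for $\eta\le1$, the matrices $T$ have an $\eta$-net of size at most $C_Mp\,\eta^{-M}$, regardless of $\Sigma$.

For $t\le1/e$, put $L=1+\sqrt{M+1}+\log(1/t)$ and $\eta=t/L$. If $a\le t$ and $b\le L$, then some net point has $s_{\min}(T\mathbf G_F)\le2t\sqrt\ell$. Each $T\mathbf G_F$ is standard Gaussian, and padding it to $p$ rows can only decrease $s_{\min}$. With $\nu=\ell-p+1$, facts (G1) and (G2) give
$$\mathbb P(a\le t)\le|\mathcal F|\Big[e^{-\ell\log^2(1/t)/2}+C_Mp\,(L/t)^M(2e\ell t/\nu)^\nu\Big].$$
If $\ell\ge p+M+2$, this is $O(t^3\log^M(1/t))$. Since $b$ has all moments, Hölder's inequality proves the first claim.

In the second regime, $\nu$ is at least a fixed fraction of $\ell$. The bound is then eventually at most $t^{c\ell}$ for all $t\le t_0$, with fixed $c,t_0>0$. This gives $1/a=O_*(1)$, and (G1) gives $b=O_*(1)$. ∎

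**The Estimator.** Assign to every edge $e$ a list $\mathcal F_e$ of subspaces of dimension at most $p$, and put $\mathcal F=\bigcup_e\mathcal F_e$. We combine score matching [18] with sample splitting [19]. Fix $K\ge3$ and form $K$ disjoint folds of $m_0=\lfloor m/K\rfloor$ snapshots. Use each fold in turn for testing, one other fold for refinement, and the remaining $\ell=(K-2)m_0$ snapshots for training.

- *Pilot.* On the training set, minimize $\sum_t(w^\top(y[t]-U[t]\theta))^2$ over $\theta$ and unit vectors $w\in\bigcup\mathcal F$. Call the result $(\theta_1,w_1)$.
- *Refinement.* On the refinement fold, regress $w_1^\top y[t]$ on $U[t]^\top w_1$ by least squares. Call the result $\theta_2$, and put $r[t]=y[t]-U[t]\theta_2$.
- *Weights.* Let column $e$ of $W$ be the vector $w$ that maximizes, over $F\in\mathcal F_e$ and $w\in F$,
$$2w_e-\frac1{\ell-\dim F-1}\sum_{t\text{ training}}(w^\top r[t])^2.$$
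- *Update.* Compute $\theta_3=\theta_2+(m_0\operatorname{tr}W)^{-1}\sum_{t\text{ test}}U[t]^\top W^\top r[t]$.

The estimate $\hat\theta$ is the average of the $K$ values of $\theta_3$.

*Proof of Theorem 2.* 1) Let $\lambda$ be the minimum of $\|w\|_\Sigma^2$ over unit vectors in $\bigcup\mathcal F$. By (11), the pilot minimum is attained whenever $a>0$, and it is at most $b^2\ell\lambda$. Hence
$$
\|w_1\|_\Sigma^2+\|\theta_1-\theta_0\|^2\le(b/a)^2\lambda. \tag{12}
$$
Let $F_e$ be spanned by $1_e$, the two rows of $B_1$ at the endpoints of $e$, and the columns of $B_2$ for the triangles containing $e$. Take $\mathcal F_e=\{F_e\}$ and $p=\tau+3$.

By (1), $\Omega1_e\in F_e$. So $\lambda\le\Omega_{ee}/\|\Omega1_e\|^2\le1/\Omega_{ee}$ for all $e$, and $\lambda\operatorname{tr}\Omega\le E$. Run only the pilot, on all $m$ snapshots. By (12) and Lemma 2, its normalized risk is uniformly bounded when $m\ge p+M+2$. This proves 1).

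*Analysis common to 2) and 3).* Suppose that $\limsup p/\ell<1$, that $\log|\mathcal F|=o(m)$, and that
$$
\sum_e\ \min_{w\in\bigcup\mathcal F_e}\|w-\Omega1_e\|_\Sigma^2=o(\operatorname{tr}\Omega). \tag{13}
$$
Put $\delta=\theta_0-\theta_2$. Given $w_1$, the refinement is a regression with standard Gaussian design and noise variance $\|w_1\|_\Sigma^2$. Hence (12) gives $\|\delta\|^2=O_*(\lambda/m)$.

Fix a $\Sigma$-orthonormal basis of each $F$. Let $G_F(\theta)$ be the matrix of inner products of this basis with the training residuals at $\theta$, and set
$$C_F(\theta)=(\ell-\dim F-1)\big(G_F(\theta)G_F(\theta)^\top\big)^{-1}.$$
The matrix $G_F(\theta_0)$ is standard Gaussian. By (11), $s_{\min}(G_F(\theta))\ge a\sqrt\ell$ for all $\theta$, and $\|G_F(\theta_0)\|\le b\sqrt\ell$. Letting $\theta$ tend to infinity along $\delta$ in (11) also gives
$$\|G_F(\theta_2)-G_F(\theta_0)\|\le b\sqrt{\ell/\lambda}\,\|\delta\|.$$
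Therefore, for $\theta\in\{\theta_0,\theta_2\}$,
$$
\max_F\|C_F(\theta)^{\pm1}\|=O_*(1),\qquad\max_F\|C_F(\theta_2)-C_F(\theta_0)\|=o_*(1). \tag{14}
$$

Let $v=v_{e,F}$ be the coordinates of the $\Sigma$-orthogonal projection of $\Omega1_e$ onto $F$. The squared $\Sigma$-distance from $\Omega1_e$ to $F$ is $\Omega_{ee}-\|v\|^2$. Since $w_e=w^\top\Sigma\,\Omega1_e$, the maximizer over $F$ in the weight step has coordinates $C_F(\theta_2)v$. Both its entry at $e$ and its objective value equal $v^\top C_F(\theta_2)v$. Thus (13) and (14) give
$$\|W\|_\Sigma^2=O_*(\operatorname{tr}\Omega),\qquad\operatorname{tr}\Omega/\operatorname{tr}W=O_*(1).$$

Suppose now that a matrix $W^0$, depending on the data only through the training noise, satisfies
$$
\|W-W^0\|_\Sigma^2=o_*(\operatorname{tr}\Omega),\qquad\operatorname{tr}W^0=(1+o_*(1))\operatorname{tr}\Omega. \tag{15}
$$
Put $\bar W=W/\operatorname{tr}W$ and $\bar W^0=W^0/\operatorname{tr}\Omega$. By Cauchy–Schwarz, $|\operatorname{tr}(W-W^0)|\le\|W-W^0\|_\Sigma\sqrt{\operatorname{tr}\Omega}$. It follows that $\|\bar W-\bar W^0\|_\Sigma^2=o_*(1/\operatorname{tr}\Omega)$.

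The error $\theta_3-\theta_0$ is the average over the test fold of
$$U[t]^\top(\bar W^0)^\top x[t]+U[t]^\top(\bar W-\bar W^0)^\top x[t]+\big(U[t]^\top\bar W^\top U[t]-I\big)\delta.$$
Given the other folds, each of the three terms is centered and independent over $t$. The second has conditional second moment $M\|\bar W-\bar W^0\|_\Sigma^2$. The columns of $W$ lie in $\bigcup\mathcal F$, so the conditional second moment of the third is at most
$$(M+1)\|\delta\|^2\operatorname{tr}(\bar W^\top\bar W)\le(M+1)\frac{\|\delta\|^2}\lambda\|\bar W\|_\Sigma^2.$$
Both quantities are $o_*(1/\operatorname{tr}\Omega)$. The first terms are uncorrelated across all $K$ test folds, since they are independent and centered given the whole noise sequence. As $K$ is fixed, we conclude that
$$
\frac{m\operatorname{tr}\Omega}M\,\mathbb E\|\hat\theta-\theta_0\|^2\le\frac{\mathbb E\|W^0\|_\Sigma^2}{\operatorname{tr}\Omega}+o(1). \tag{16}
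$$

2) Use the lists $\{F_e\}$ from 1), and take $K$ with $1-2/K>\gamma$. The left side of (13) is zero, and $\|v_{e,F_e}\|^2=\Omega_{ee}$. Let column $e$ of $W^0$ have coordinates $C_{F_e}(\theta_0)v_{e,F_e}$.

The first part of (15) follows from (14). By (G3), with $d=\dim F_e$, the ratio $W^0_{ee}/\Omega_{ee}$ is distributed as $(\ell-d-1)/\chi^2_{\ell-d+1}$. Minkowski's inequality then gives the second part. Again by (G3),
$$\mathbb E\|W^01_e\|_\Sigma^2=\Omega_{ee}\frac{(\ell-1)(\ell-d-1)}{(\ell-d)(\ell-d-3)}\le(1+o(1))\,\Omega_{ee}\frac\ell{\ell-p}.$$
Hence (16) gives $\limsup\rho_m\le(1-2/K)/(1-2/K-\gamma)$. Letting $K\to\infty$ proves 2).

3) Choose integers $q\to\infty$ with $q\log E=o(m)$. Let $P$ be the orthogonal projector onto $\ker B_1$. For every $e$, let $\mathcal F_e$ consist of all non-zero spaces $P\operatorname{span}(1_{f_0},\dots,1_{f_q})$, where $f_0,\dots,f_q$ are edges. Then $p=q+1=o(m)$ and $|\mathcal F|\le E^{q+1}$.

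We verify (13), for which we may assume $k=1$ and choose the orientations freely. Index the three parts cyclically, and orient each edge from its part to the next one. Every triangle becomes a directed cycle, so we may take $B_2\ge0$ entrywise. Then $A=B_2\operatorname{diag}(d_{\mathcal T})B_2^\top$ is entrywise non-negative, and $0\preceq A\prec I$.

Put $\Omega_u=I-A$, $\Sigma_u=\Omega_u^{-1}=\sum_{j\ge0}A^j$ and $h=\Sigma_u\mathbf 1$. Then $h>0$ and $Ah\le h$ entrywise. Rescaling an attractive model to a diagonally dominant one is also a key step in [11], [12]. We combine it with Maurey's sampling argument [20].

Let the random vector $\xi_e$ equal $1_e-(h_e/h_f)1_f$ with probability $A_{ef}h_f/h_e$ for each edge $f$, and $1_e$ with the remaining probability. Its mean is $\Omega_u1_e$, and
$$
\begin{aligned}
\sum_e\mathbb E\|\xi_e\|_{\Sigma_u}^2&=\operatorname{tr}\Sigma_u-2\operatorname{tr}(A\Sigma_u)+\sum_f(\Sigma_u)_{ff}\frac{(Ah)_f}{h_f}\\
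&\le2\operatorname{tr}\big((I-A)\Sigma_u\big)=2E.
\end{aligned}
$$
Averaging $q$ independent copies shows that there are vectors $w^e$, each supported on at most $q+1$ edges, with $\sum_e\|w^e-\Omega_u1_e\|_{\Sigma_u}^2\le2E/q$.

Since $B_1B_2=0$, the projector $P$ commutes with $\Omega$ and $\Omega_u$, and $\Omega P=\Omega_uP$. Hence
$$\sum_e\|Pw^e-\Omega1_e\|_\Sigma^2=\sum_e\|P(w^e-\Omega_u1_e)\|_{\Sigma_u}^2+\operatorname{tr}\big((I-P)\Omega\big)\le\frac{2E}q+V.$$
On the other hand, $3\operatorname{tr}A=\mathbf 1^\top A\mathbf 1\le E$. The vertex term of (1) has rank at most $V$ and norm at most one. So $\operatorname{tr}\Omega\ge2E/3-V$, and (13) follows.

By (G1) and a union bound, $\max_F\|C_F(\theta_0)-I\|\to0$ in probability. Together with (14), this gives $\epsilon:=\max_F\|C_F(\theta_2)-I\|=o_*(1)$. The subspace selected for edge $e$ maximizes $\|v_{e,F}\|^2$ up to an error $2\epsilon\Omega_{ee}$. By orthogonality,
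$$\|(W-\Omega)1_e\|_\Sigma^2\le\min_{w\in\bigcup\mathcal F_e}\|w-\Omega1_e\|_\Sigma^2+(2\epsilon+\epsilon^2)\Omega_{ee}.$$
Thus (15) holds with $W^0=\Omega$. Since $\|\Omega\|_\Sigma^2=\operatorname{tr}\Omega$, inequality (16) proves 3). ∎

Since $\tau=n-2$ on $\mathcal K_n$ and $\tau=(r-2)n$ on $\mathcal K_{r\times n}$, the two theorems combine as in Table I.

**Table I: Price of learning the CMRF (limits as $n\to\infty$).**

| Complex | Snapshots | Price $\rho_m$ |
|---|---|---|
| $\mathcal K_n$ | $m\le n+M-2$ | infinite |
| $\mathcal K_n$ | $m\ge n+M+3$ | finite |
| $\mathcal K_n$ | $m/n\to\alpha>1$ | tends to $\alpha/(\alpha-1)$ |
| $\mathcal K_{r\times n}$, fixed $r\ge4$ | $m=o(n)$ | tends to infinity |
| $\mathcal K_{r\times n}$, fixed $r\ge4$ | $m/n\to\alpha>r-2$ | at most $\alpha/(\alpha-r+2)+o(1)$ |
| $\mathcal K_{3\times n}$ | $m/\log n\to\infty$ | tends to $1$ |

## V. Conclusions

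We determined how far CMRF-aware estimation can be made data-driven on complete and complete multipartite complexes. On complete complexes, learning the noise asymptotically costs one snapshot for each triangle at an edge. No complex costs more once $m$ is large compared with $\log E$. Dense tripartite complexes are exponentially easier, because their upper interactions can all be made attractive. A fourth part already restores the linear cost.

The lower bounds are worst-case statements for isotropic Gaussian regressors, and they are approached as the precision matrix becomes singular. The upper bounds are statistical: the pilot uses global information, and the tripartite estimator searches over subsets of edges. Open questions include efficient distributed versions of these estimators, the necessity of the logarithm in the tripartite case, and the price of learning on random complexes.
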